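# The Limits of Sequential Learning in Multiclass Logistic Regression: A Sharp Overlap Threshold and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsiolis, Wu, Thrampoulidis and Erdogdu showed that logistic regression on $K$ orthogonal classes with priors $\pi_i\propto i^{-\alpha}$ learns them in order of frequency, and derived a scaling law from this order. We determine how far the order extends when $\alpha>1$ and the class means have inner products up to a constant $\varepsilon$. Gradient flow recovers the first $K^{\kappa-o(1)}$ classes on the orthogonal schedule, where $\kappa=(1-\varepsilon)/(1+\alpha\varepsilon)$, and this exponent is optimal.

Late in the power-law phase, the order can fail almost as badly as the value of the risk permits. At time $K^\alpha$ the risk is always $K^{1-\alpha+o(1)}$. For all $\varepsilon,\delta\in(0,1)$ and *every* set of classes with total probability at most $K^{1-\alpha-\delta}$, we construct means for which the whole set is misclassified at that time. In particular, a class can be learned on schedule and then forgotten, although the data are stationary and separable with constant margin, and the risk follows the usual scaling law.

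## 1 Introduction

A common explanation of neural scaling laws [Kap+20] is that a model acquires many small skills in decreasing order of frequency, so that its loss measures the mass of those not yet acquired [Hut21, MLGT23]. This explanation predicts both the loss curve and what a partly trained model knows.

Tsiolis et al. [TWTE26] proved both predictions for multiclass logistic regression with orthonormal class means. Class $i$ is recovered at time $t_i\asymp(\log K)/\pi_i$, and summing over classes gives the risk $(\log K)^{2-1/\alpha}t^{-(1-1/\alpha)}$. Their Appendix A.3 allows overlapping means, and recovers the first $m$ classes when
$$\max_i\sum_{j\ne i}\pi_j|\langle\mu_i,\mu_j\rangle|\lesssim\pi_m.$$
If we know only that the overlaps are at most $\varepsilon$, this covers $O(\varepsilon^{-1/\alpha})$ classes, however large $K$ is. Learned representations are rarely orthogonal, which raises the question:

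> *How much of sequential learning survives a small constant overlap between classes, and how badly can it fail?*

### 1.1 Our Contributions

We study noiseless inputs, so that overlap is the only source of interference.

1. **A sharp threshold.** In Section 2, we show that the scaling law holds for every overlap $\varepsilon<1$, while the recovery times are guaranteed only up to rank $K^{\kappa+o(1)}$, where
$$\kappa=\frac{1-\varepsilon}{1+\alpha\varepsilon}.$$
For $\rho<\kappa$, class $K^\rho$ has the orthogonal recovery time, leading constant included. For every $\rho\in(\kappa,1)$, it can be delayed by a power of $K$.

2. **Any light set of classes can be misclassified.** Section 3 contains our main result. At time $K^\alpha$, the risk bounds the mass of the misclassified classes by $K^{1-\alpha+o(1)}$. Up to a factor $K^{\delta}$, this is the only restriction on which classes can fail together. The orthogonal model has recovered its first $K^{1-o(1)}$ classes at this time. Any constant overlap reduces that guarantee to exactly the first $K^{1-1/\alpha+o(1)}$.

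3. **Forgetting.** Combining the two results gives a class that is learned and later forgotten. Section 4 transfers this to online SGD.

### 1.2 Related Work

**Sequential learning and scaling laws.** Power laws have been derived from sequential learning in additive models [RNWL25]. Benhaim et al. [BBK26] obtain word-by-word trajectories for cross-entropy training under Zipf's law. Random non-orthogonal embeddings are studied in [CDB24], whose theorems concern prescribed outer-product weights, and in [VBSW26] for transformers. To our knowledge, [TWTE26, Appendix A.3] is the only earlier class-wise guarantee for the present model with deterministic overlapping means and diverging $K$.

**Interference and forgetting.** The closest work on interference is by Cabannes et al. [CSB24]. They analyze two correlated tokens and show that the frequent one can initially erase the rare one. They also illustrate forgetting when the dimension is too small and the loss minimizer itself makes errors. In our examples the classifier $w_l=\mu_l$ is perfect, with margin $1-\varepsilon$. Forgetting under stationary training was observed in deep networks by Toneva et al. [Ton+19]. Palit et al. [Pal+26] analyze forgetting caused by training on new facts.

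**Borrowed tools.** We use the conservation law and the SGD comparison argument of [TWTE26], the standard convex comparator inequality as in [JT18], and the polynomial set systems of [NW94, DeV07]. The harmonic weighting in Lemma 8 resembles the analysis of cup games [DS87].

### 1.3 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\pi(V)=\sum_{i\in V}\pi_i$. Throughout, $K$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the parameters that a statement fixes, but not on $K$.

**Problem setup.** Fix $\alpha>1$ and let $\pi_i=i^{-\alpha}/\sum_{k\le K}k^{-\alpha}$. Thus $\pi_i\asymp i^{-\alpha}$ and $\pi_i\le i^{-\alpha}$. A sample is $(\mu_y,y)$ with $y\sim\pi$, where $\mu_1,\dots,\mu_K\in\mathbb R^d$ are unit vectors. The means are *$\varepsilon$-coherent* if $|\langle\mu_i,\mu_j\rangle|\le\varepsilon$ for all $i\ne j$. For weights $W=[w_1,\dots,w_K]$, put
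$$\theta_{lj}=\langle w_l,\mu_j\rangle,\qquad Z_j=\sum_l e^{\theta_{lj}},\qquad p_{l|j}=\frac{e^{\theta_{lj}}}{Z_j},\qquad \mathcal R=-\sum_j\pi_j\log p_{j|j}.$$
Population gradient flow from $W(0)=0$ is
$$\dot w_l=\pi_l\mu_l-\sum_j\pi_jp_{l|j}\,\mu_j.\tag{1}$$
The recovery time of class $i$ is $t_i=\inf\{t:p_{i|i}(t)\ge1/2\}$.

Summing (1) over $l$ gives the conservation law $\sum_lw_l=0$. By Jensen's inequality,
$$Z_j\ge K,\qquad Y_j:=\sum_{l\ne j}e^{\theta_{lj}}\ge(K-1)e^{-\theta_{jj}/(K-1)}.\tag{2}$$
Integrating (1) gives
$$w_l=u_l\mu_l-\sum_{j\ne l}b_{lj}\mu_j,\qquad u_l(t)=\int_0^t\pi_l(1-p_{l|l}),\qquad b_{lj}(t)=\int_0^t\pi_jp_{l|j}.\tag{3}$$
These coefficients are nonnegative and nondecreasing, with $u_l\le\pi_lt$ and $b_{lj}\le\pi_jt$.

## 2 Population Gradient Flow with Overlapping Means

### 2.1 The Scaling Law

The risk can be determined without knowing which classes have been learned.

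**Proposition 1 (Scaling Law under Overlap).** *Fix $\varepsilon\in[0,1)$. There is $c>0$ such that, for all $\varepsilon$-coherent means and $\log K\le t\le cK^\alpha\log K$,*
$$\mathcal R(t)\asymp(\log K)^{2-1/\alpha}\,t^{-(1-1/\alpha)}.$$

The proof is in Appendix A.1. Markov's inequality then gives
$$\pi\big(\{i:p_{i|i}(K^\alpha)\le1/2\}\big)\lesssim K^{1-\alpha}(\log K)^{2}.\tag{4}$$
All our counterexamples obey this scaling law.

### 2.2 The Range of Sequential Learning

Let $F(x)=x+(e^x-1)/K$.

**Theorem 2 (Sequential Learning under Overlap).** *Let the means be $\varepsilon$-coherent with $\varepsilon<1$. For $T\ge1$, set $\Lambda=\log(4KT)$ and*
$$\beta=\Lambda\cdot\min\left\{\frac{(KT)^\varepsilon\,T^{1/\alpha}}{K},\ \varepsilon+\frac1K\right\}.$$
*If $\beta\le c$, then for all $j\in[K]$ and $t\le T$,*
$$\log\frac{p_{j|j}(t)}{1-p_{j|j}(t)}=F^{-1}(\pi_jt)-\log K+O(\beta).\tag{5}$$
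*Here $c>0$ and the implied constant depend only on $\alpha$. Consequently,*
$$t_j=\frac{\log K+1+o(1)}{\pi_j}$$
*holds uniformly in each of the following cases:*

*(i) $\varepsilon$ and $\rho<\kappa$ are fixed, and $j\le K^\rho$;*

*(ii) $\varepsilon\log K\to0$ and $j\le K$.*

The proof is in Appendix A.2.

**Remark (Random means).** Independent uniform unit vectors are $\sqrt{6\log K/d}$-coherent with probability at least $1-1/K$. This follows from $\mathbb P(|\langle\mu_i,\mu_j\rangle|>\varepsilon)\le2e^{-d\varepsilon^2/2}$ and a union bound. So for any $\rho<1$, dimension $d\ge C_\rho\log K$ suffices for the first $K^\rho$ classes, and $d\gg(\log K)^3$ suffices for all classes. The corresponding result of [TWTE26], which also allows small noise, requires $d\gtrsim m^{2\alpha}\log K$ for $m$ classes.

To see where $\kappa$ comes from, consider the time when class $k$ is being learned. The weight $w_1$ then has norm about $\log(Kk^\alpha)$. Label 1 can therefore receive probability about $(Kk^\alpha)^\varepsilon/K$ on each of $k$ unlearned classes. Their combined gradient starts to deflect $w_1$ when $k(Kk^\alpha)^\varepsilon\approx K$, that is, when $k\approx K^\kappa$. The next theorem shows that this deflection can be aimed at a chosen class.

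**Theorem 3 (The Threshold Is Sharp).** *Fix $\varepsilon\in(0,1)$ and $\rho\in(\kappa,1)$. Let $i=\lceil K^\rho\rceil$ and $c=\frac15\min\{\rho-\kappa,1-\rho\}$. There are $\varepsilon$-coherent means such that*
$$\theta_{1i}(t)>\theta_{ii}(t)\qquad\text{for all }0<t\le K^c/\pi_i.$$
*In particular, $t_i\ge K^c/\pi_i$.*

The proof is in Appendix A.3.

## 3 The Failure of Sequential Learning

At time $K^\alpha$, the orthogonal model has recovered its first $\Theta(K/(\log K)^{1/\alpha})$ classes. Under any constant overlap, essentially the only guarantee that remains is (4).

**Theorem 4 (Any Light Set Can Be Misclassified).** *Fix $\varepsilon,\delta\in(0,1)$. There are $\nu>0$ and $K_0$ with the following property. For every $K\ge K_0$ and every $V\subseteq[K]$ with*
$$\pi(V)\le K^{1-\alpha-\delta},$$
*there are $\varepsilon$-coherent means such that, for all $i\in V$ and all $t\in[K^{\alpha-\nu},K^\alpha]$, at least $K^{\delta/4}$ labels $l$ satisfy $\theta_{li}(t)>\theta_{ii}(t)$. In particular, $p_{i|i}(t)\le K^{-\delta/4}$.*

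By (4), the exponent $1-\alpha$ cannot be increased. For a single class, (4) and Theorem 4 place the boundary at rank $K^{1-1/\alpha+o(1)}$. Polynomially smaller ranks are always classified correctly at time $K^\alpha$, and any polynomially larger rank can fail.

The construction, given in Appendix B, has three parts.

- **A ceiling.** Many rare, unlearned classes share a small set of coordinates. They penalize large weights on these coordinates exponentially. This caps each such coordinate of $w_l$ near $\varepsilon^{-1}\log(K^\alpha\pi_l)$.
- **Amplification.** Because the penalty is exponential, even a polynomially small entry of $\mu_l$ drives the corresponding weight almost to the ceiling while class $l$ is unlearned. Label $l$ then has a large logit on means that are nearly orthogonal to $\mu_l$.
- **A relay.** We arrange classes in levels of slowly increasing frequency. Each level has a slightly higher ceiling than the previous one, but that level supplies enough competitors to outweigh the difference. Each level therefore stays unlearned and blocks the next. The last level blocks $V$.

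Since Theorem 2 applies to these same means at earlier times, we obtain forgetting.

**Corollary 5 (Forgetting).** *Fix $0<\varepsilon<\alpha^{-2}$, so that $1-1/\alpha<\kappa$, and fix $\rho\in(1-1/\alpha,\kappa)$. There are $\varepsilon$-coherent means for which class $i=\lceil K^\rho\rceil$ is recovered at time $(1+o(1))(\log K)/\pi_i$, and is later misclassified throughout $[K^{\alpha-\nu},K^\alpha]$, for a constant $\nu>0$.*

*Proof.* Apply Theorem 4 to $V=\{i\}$ with $\delta=\alpha\rho-\alpha+1$. Then apply Theorem 2(i) with an exponent between $\rho$ and $\kappa$. ∎

For example, take $\alpha=2$ and $\varepsilon=0.01$. The class of rank $K^{0.51}$ can be learned near time $K^{1.02}$ and misclassified at time $K^2$.

**Remark (Linear independence).** The inequalities in Theorem 4 are strict and the time interval is compact. They therefore survive adding a sufficiently small private component to each mean and renormalizing. So the means can be taken linearly independent.

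## 4 Online Stochastic Gradient Descent

Online SGD starts at $W^{(0)}=0$ and takes a step of size $\eta$ on the loss of one fresh sample at each iteration.

**Corollary 6 (Forgetting under SGD).** *If $\eta=o(K^{-\alpha})$, then with probability $1-o(1)$ the conclusions of Theorem 4 and Corollary 5 hold for $W^{(n)}$, with $t=\eta n$.*

The proof is in Appendix C. At horizon $T=K^\alpha$, this range includes every learning rate satisfying the condition $\eta\lesssim\mathcal R(T)/(T(1+T))$ imposed in the SGD theorem of [TWTE26].

## 5 Conclusion

The scaling law of multiclass logistic regression survives any constant overlap below one. Sequential learning is guaranteed only up to rank $K^{(1-\varepsilon)/(1+\alpha\varepsilon)+o(1)}$. Late in the power-law phase, any set of classes with mass polynomially below the risk can be misclassified. Observing the predicted loss exponent therefore does not show that every frequent class has been retained.

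Our counterexamples are worst-case, and $K_0$ in Theorem 4 is very large. We have not determined the largest possible delay between times $K^{\alpha\kappa}$ and $K^{\alpha-\nu}$. Intra-class noise and constant learning rates are also not treated.

## Appendix A: Proofs for Section 2

### A.1 Proof of Proposition 1

Let $k=\lceil(t/\log K)^{1/\alpha}\rceil$, so that $t\asymp k^\alpha\log K$. We must show $\mathcal R(t)\asymp k^{1-\alpha}\log K$.

Set $r=(\alpha+1)(\log K)/(1-\varepsilon)$. Let $U$ have columns $r\mu_l$ for $l\le k$ and zero columns otherwise. The loss of $U$ is at most $Ke^{-(1-\varepsilon)r}=K^{-\alpha}$ on classes $j\le k$, and at most $\log K+\varepsilon r$ on the others. Hence $\mathcal R(U)\lesssim k^{1-\alpha}\log K$.

Convexity gives $\frac{d}{dt}\frac12\|W-U\|_F^2\le\mathcal R(U)-\mathcal R(W)$. The risk decreases along the flow, so
$$\tfrac12\|W(t)-U\|_F^2+t\,\mathcal R(t)\le\tfrac12kr^2+t\,\mathcal R(U)\lesssim k(\log K)^2.$$
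This proves the upper bound.

It also gives $\|W(t)\|_F^2\lesssim k(\log K)^2$. So at most $C_0k$ columns have norm above $\frac12\log K$, for a constant $C_0\ge1$. By (2), every other class has loss at least $\frac12\log K$. Choose $c$ small enough that $C_0k\le K/2$. Then
$$\mathcal R(t)\ge\tfrac12\log K\sum_{j>C_0k}\pi_j\gtrsim k^{1-\alpha}\log K.\qquad∎$$

### A.2 Proof of Theorem 2

For all $l,j$, define
$$E_{lj}=\theta_{lj}-u_l\langle\mu_l,\mu_j\rangle=-\sum_{i\ne l}b_{li}\langle\mu_i,\mu_j\rangle.$$
Work on the maximal initial subinterval of $[0,T]$ on which all $u_l\le\Lambda$ and all $|E_{lj}|\le1$.

Since $\beta\ge\Lambda/K$, (2) gives $Y_j\ge K(1-O(\beta))\ge K/2$. For $l\ne j$ we have $p_{l|j}=(1-p_{j|j})e^{\theta_{lj}}/Y_j$ and $\theta_{lj}\le\varepsilon\Lambda+1$. Integrating,
$$b_{lj}\lesssim e^{\varepsilon\Lambda}u_j/K.\tag{6}$$
We claim that
$$|E_{lj}|\lesssim\beta,\qquad Y_j=K(1+O(\beta)).\tag{7}$$

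Suppose the first term attains the minimum in $\beta$. We have
$$\sum_ju_j\le\sum_j\min\{\pi_jT,\Lambda\}\lesssim\Lambda T^{1/\alpha},\qquad e^{\varepsilon\Lambda}\le4(KT)^\varepsilon.$$
So (6) gives $|E_{lj}|\le\sum_{i\ne l}b_{li}\lesssim\beta$. Using $e^{\varepsilon u_l}\le1+u_le^{\varepsilon\Lambda}$,
$$Y_j\le e^{O(\beta)}\Big(K+e^{\varepsilon\Lambda}\sum_lu_l\Big)\le K(1+O(\beta)).$$

Suppose instead that the second term attains the minimum. Then $\varepsilon\Lambda\le\beta$, so (6) gives $b_{lj}\lesssim\Lambda/K$. Hence
$$|E_{lj}|\le\max_{i\ne l}b_{li}+\varepsilon\sum_{i\ne l}b_{li}\lesssim\beta.$$
It follows that $|\theta_{lj}|\lesssim\beta$ for $l\ne j$. This proves (7) in both cases.

By (7), the log-odds of class $j$ equal $\theta_{jj}-\log Y_j=u_j-\log K+O(\beta)$. The equation $\dot u_j=\pi_j(1-p_{j|j})$ becomes
$$\dot u_j\big(1+(1+O(\beta))e^{u_j}/K\big)=\pi_j.$$
Since $\dot u_j\ge0$, integration gives
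$$u_j+(1+O(\beta))\frac{e^{u_j}-1}{K}=\pi_jt.\tag{8}$$
For small $c$, (7) and (8) give $|E_{lj}|<1$ and $e^{u_j}\le1+2KT<e^\Lambda$. The subinterval is therefore all of $[0,T]$.

Let $\bar u_j=F^{-1}(\pi_jt)$. By (8),
$$|e^{u_j}-e^{\bar u_j}|/K\le|F(u_j)-F(\bar u_j)|\lesssim\beta e^{u_j}/K.$$
So $u_j=\bar u_j+O(\beta)$, which proves (5).

Finally, $F(\log K+O(\beta))=\log K+1+O(\beta)$. For $t\le T$, the log-odds are thus negative when $\pi_jt\le\log K+1-C\beta$ and positive when $\pi_jt\ge\log K+1+C\beta$. In case (i), take $T=K^{\alpha\rho'}$ with $\max\{\rho,0\}<\rho'<\kappa$. Then $\beta\lesssim K^{(1+\alpha\varepsilon)(\rho'-\kappa)}\log K\to0$. In case (ii), take $T=K^{\alpha+1}$. ∎

### A.3 Proof of Theorem 3

Put $D=K^c$, $T=D/\pi_i$, $k=\lceil T^{1/\alpha}\rceil$ and $G=\{k+1,\dots,2k\}$. Then $D^5\le K^\rho\le i<k=o(K)$. With orthonormal vectors $e,f,(z_j)$, set
$$\mu_1=\sqrt{1-D^{-2}}\,e+D^{-1}f,\qquad\mu_i=f,\qquad\mu_j=\varepsilon e+\sqrt{1-\varepsilon^2}\,z_j\quad(j\in G).$$
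Set $\mu_j=z_j$ for all other $j$. Inner products between distinct means lie in $[0,\varepsilon]$.

By (3), $\theta_{ii}\le\pi_it$ and $\theta_{1i}=u_1/D-b_{1i}\ge u_1/D-\pi_it$. It suffices to prove $u_1(t)>2D\pi_it$. Suppose instead that for some $t\in(0,T]$,
$$u_1(t)\le2D\pi_it\le2D^2.\tag{9}$$
All estimates below are on $[0,t]$. Let
$$\psi=\langle w_1,e\rangle=\sqrt{1-D^{-2}}\,u_1-\varepsilon\sum_{j\in G}b_{1j}.$$
Then
$$\theta_{11}\le\max\{\psi,0\}+2,\qquad\theta_{1j}=\varepsilon\psi-(1-\varepsilon^2)b_{1j}\quad(j\in G).$$

Whenever $\psi=0$, (2) gives $p_{1|1}\le e^2/K$ and $p_{1|j}\le1/K$ for $j\in G$, so $\dot\psi>0$. Hence $\psi\ge0$, and
$$\sum_{j\in G}b_{1j}(t)\le u_1(t)/\varepsilon=o(k).\tag{10}$$
At least half of the classes $j\in G$ therefore satisfy $\theta_{1j}\ge\varepsilon\psi-1$ throughout $[0,t]$.

For $l\ne1$ and $j\in G$ we have $\theta_{lj}\le u_l\langle\mu_l,\mu_j\rangle\le1$. Indeed, the inner product vanishes unless $l\in G$, and then $u_l\le\pi_lT\le1$.

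Define $r$ by $e^r=K/(D^2\pi_i)$, so that $\log K\le r\lesssim\log K$. At each time, one of two cases holds.

*Case $\psi\le r$.* By (2), $Y_1\ge K/2$. Hence $\dot u_1\gtrsim Ke^{-r}=D^2\pi_i$.

*Case $\psi>r$.* Half of the classes $j\in G$ have $p_{1|j}\gtrsim\min\{1,e^{\varepsilon r}/K\}$, and each has $\pi_j\asymp\pi_i/D$. Hence
$$\sum_{j\in G}\dot b_{1j}\gtrsim\frac{\pi_i}{D}\min\left\{K^\rho,\ \frac{K^{\rho-1+\varepsilon(1+\alpha\rho)}}{D^2}\right\}\ge D^2\pi_i.$$
The last step uses $\rho-1+\varepsilon(1+\alpha\rho)=(1+\alpha\varepsilon)(\rho-\kappa)\ge5c$.

Integrating and using (10) gives $(1+1/\varepsilon)u_1(t)\gtrsim D^2\pi_it$. This contradicts (9) for large $K$. ∎

## Appendix B: Proof of Theorem 4

### B.1 The Construction

**Constants.** We may assume $\varepsilon\le1/4$. Let $\zeta=\delta/20$. For a positive integer $r$, set
$$\nu=\frac1r,\qquad s=\left\lceil\frac{2r}{\varepsilon}\right\rceil,\qquad M=\frac{\sqrt s}{\varepsilon},\qquad H=\left\lceil\frac{M(1-\delta)}{\zeta}\right\rceil+1.$$
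Since $M,H=O(\sqrt r)$, we can fix $r$ so large that
$$M\nu\le\zeta/10,\qquad3\nu(H+1)\le\zeta.\tag{11}$$
None of these constants depends on $K$ or $V$. For $h\in[H]$, let $x_h=h\zeta/M$. Then $10\nu\le x_h\le1-\delta+\zeta$.

**Levels.** For $h\in[H]$, let $N_h=\lceil K^{1-\delta/2-x_h-3\nu h}\rceil$. These numbers satisfy
$$K^{8\zeta}\le N_H\le\dots\le N_1\le K^{1-10\zeta}.\tag{12}$$
Choose a set $L_h$ of $N_h$ classes outside $V$ with priors in $[K^{x_h-\alpha},2K^{x_h-\alpha}]$. This is possible because the band contains $\asymp K^{1-x_h/\alpha}\ge K^{1-x_h}$ classes, of which at most $K^{1-\delta-x_h}$ lie in $V$. The bands are disjoint and contain only ranks $o(K)$.

Put $L_{H+1}=V$ and $x_{H+1}=1-\delta$. Call the classes in $L_1\cup\dots\cup L_{H+1}$ *active*. Every $l\in L_h$ with $h\le H+1$ has $\pi_l\le2K^{x_h-\alpha}$. Moreover,
$$\pi(L_h)\asymp K^{1-\alpha-\delta/2-3\nu h}\qquad(h\le H),\tag{13}$$
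and by (11) the upper bound also holds for $h=H+1$. We write $L_{<h}$, $L_{\le h}$ and $L_{>h}$ for the corresponding unions.

**Shared coordinates.** Take a prime $q\in[K^\nu,2K^\nu]$. Let $A$ be the disjoint union of blocks $B_1,\dots,B_{H+1}$, each a copy of $[s]\times\mathbb F_q$. Thus $|A|\asymp K^\nu$. Write $B_{>h}$ for the union of the blocks after $B_h$.

There are $q^r\ge K$ polynomials of degree less than $r$ over $\mathbb F_q$. Give each active class a different one. For $l\in L_h$, let $S_l\subset B_h$ be the graph of its polynomial on $\{1,\dots,s\}$. Then $|S_l|=s$, and distinct sets share fewer than $r\le\varepsilon s/2\le s/8$ points.

**The crowd.** Split the classes of $(K/2,K]\setminus V$ as evenly as possible into groups $G_a$, $a\in A$. We call these classes the *crowd*. Since $|V|\lesssim K^{1-\delta}$,
$$\pi(G_a)\asymp K^{1-\alpha-\nu}.\tag{14}$$

**Means.** Let $(e_a)_{a\in A}$ and $(z_j)$ be orthonormal, and put $\lambda=K^{-2\nu}$. Define
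$$\mu_l=\begin{cases}\displaystyle\omega_h\sum_{a\in S_l}e_a+\lambda\sum_{a\in B_{>h}}e_a,&l\in L_h,\\[3mm]\varepsilon e_a+\sqrt{1-\varepsilon^2}\,z_l,&l\in G_a,\\[1mm]z_l,&\text{otherwise.}\end{cases}$$
Here $\omega_h$ normalizes the vector, so $s^{-1/2}(1-O(K^{-3\nu}))\le\omega_h\le s^{-1/2}$.

Two active means have inner product at most $\varepsilon/2+o(1)$ if they belong to the same level, and $o(1)$ otherwise. A crowd mean has inner product at most $\varepsilon$ with any other mean. The family is therefore $\varepsilon$-coherent.

Write $w_l(a)=\langle w_l,e_a\rangle$, and similarly $\mu_l(a)$. All means have nonnegative coordinates, so (3) implies
$$w_l(a)\le0\quad\text{whenever }\mu_l(a)=0.\tag{15}$$
For active $l$ and $j\in G_a$, it also gives
$$\theta_{lj}=\varepsilon w_l(a)-(1-\varepsilon^2)b_{lj}.\tag{16}$$
From now on, all times lie in $[0,K^\alpha]$.

### B.2 The Ceiling

**Lemma 7.** *For every active $l$ and every $a\in A$, we have $e^{\varepsilon w_l(a)}<K^{\alpha+2\nu}\pi_l$.*

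*Proof.* The inequalities hold at time zero. Suppose equality first occurs at time $t$, for a pair $(l,a)$, and let $j\in G_a$.

We first show that $Z_j\lesssim K$ on $[0,t]$. By (13) and (16), the active labels contribute at most
$$K^{\alpha+2\nu}\pi(L_{\le H+1})=o(K).$$
For an inactive label $l'$, (3) gives $\theta_{l'j}\le u_{l'}\langle\mu_{l'},\mu_j\rangle$. The inner product vanishes unless $l'$ is in the crowd, and then $u_{l'}\le\pi_{l'}K^\alpha\le2^\alpha$. So $Z_j\lesssim K$.

The displayed bound and $Z_j\ge K$ also give $p_{l|j}=o(1)$ on $[0,t]$. Since $\pi_jt\le2^\alpha$, we get $b_{lj}(t)=o(1)$. At time $t$, (16) therefore yields $p_{l|j}\gtrsim K^{\alpha+2\nu-1}\pi_l$. By (1) and (14), for a constant $c'>0$,
$$\dot w_l(a)\le\pi_l-\varepsilon\sum_{j\in G_a}\pi_jp_{l|j}\le\pi_l(1-c'K^\nu)<0.$$
This is impossible at a first hitting time from below. ∎

For $l\in L_h$, the lemma gives $w_l(a)\le\varepsilon^{-1}(x_h+2\nu)\log K+O(1)$. Since $\lambda|A|\log K=o(1)$, every active $i$ satisfies
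$$\theta_{li}\le s^{-1/2}\sum_{a\in S_i}\max\{w_l(a),0\}+o(1).$$
By (15), this sum has at most $s/8$ nonzero terms if $i\in L_h\setminus\{l\}$, and none if $i\in L_{<h}$. Using $2M\nu\le\zeta/5$, we obtain for $l\in L_h$:
$$e^{\theta_{li}}\lesssim\begin{cases}K^{Mx_h+\zeta/5},&i=l,\\K^{(Mx_h+\zeta/5)/8},&i\in L_h\setminus\{l\},\\1,&i\in L_{<h}.\end{cases}\tag{17}$$

### B.3 The Relay

For $h\le H$, put $\tau_h=\varepsilon^{-1}(x_h-2\nu)\log K$. Call $l\in L_h$ *high* at a given time if
$$w_l(a)\ge\tau_h-1\qquad\text{for all }a\in B_{>h}.$$
Every mean in level $h+1$ is supported on $B_{>h}$, and $\tau_h>1$. A high label $l\in L_h$ therefore has $\theta_{li}\ge\omega_{h+1}s(\tau_h-1)$ for all $i\in L_{h+1}$. Since $Mx_h=h\zeta$, this gives
$$e^{\theta_{li}}\gtrsim K^{h\zeta-\zeta/5}\qquad(i\in L_{h+1}).\tag{18}$$
Let $T_h=K^{\alpha-2\nu}(\log K)^h$ for $0\le h\le H$.

**Lemma 8.** *For every $h\in[H]$ and every $t\in[T_h,K^\alpha]$, at least half of $L_h$ is high at time $t$.*

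*Proof.* We use induction on $h$. Write $P(i)=\sum_{l\in L_h}p_{l|i}$ for the probability that the labels of level $h$ receive on class $i$.

*Step 1: level $h$ is unlearned.* We show that
$$P(i)\lesssim K^{-\nu}\qquad\text{for }i\in L_h\text{ and }t\ge T_{h-1}.\tag{19}$$
By (17),
$$Z_iP(i)\lesssim K^{(h+1/5)\zeta}+N_hK^{(h+1/5)\zeta/8}.$$
For $h=1$, (12) and $Z_i\ge K$ give $P(i)\lesssim K^{-8\zeta}$. For $h\ge2$, the induction hypothesis and (18) give $Z_i\gtrsim N_{h-1}K^{(h-6/5)\zeta}$. By (12),
$$P(i)\lesssim\frac{K^{7\zeta/5}}{N_{h-1}}+K^{[(h+1/5)/8-h+6/5]\zeta}\lesssim K^{-\zeta/2}.$$
Since $\nu\le\zeta/2$, this proves (19).

*Step 2: the weights drift upward.* For $l\in L_h$, define
$$v=\tfrac12\lambda K^{x_h-\alpha},\qquad g_l=\lambda\sum_{i\in L_{\le h}}\pi_ip_{l|i}+\sum_{i\in L_{>h}}\pi_ip_{l|i}.$$
Let $a\in B_{>h}$. Then $\mu_i(a)=\lambda$ for $i\in L_{\le h}$, and $\mu_i(a)\le1$ for $i\in L_{>h}$. So (1) gives
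$$\dot w_l(a)\ge2v-g_l-\varepsilon\sum_{j\in G_a}\pi_jp_{l|j}.$$
If $w_l(a)\le\tau_h$, then (2), (14) and (16) bound the last sum by
$$\pi(G_a)K^{x_h-2\nu-1}\lesssim K^{x_h-\alpha-3\nu}=o(v).$$
Hence
$$\dot w_l(a)\ge v-g_l\qquad\text{whenever }w_l(a)\le\tau_h.\tag{20}$$

We next bound the total of the opposing terms $g_l$. We have $vN_h\asymp\lambda\pi(L_h)$, and (11) and (13) give
$$\pi(L_{<h})\lesssim K^\zeta\pi(L_h),\qquad\pi(L_{>h})\lesssim K^{-\nu}\lambda\,\pi(L_h).$$
For $i\in L_{<h}$, (12) and (17) give $P(i)\lesssim N_h/K\le K^{-10\zeta}$ at all times. For $i\in L_h$, use $P(i)\le1$ before $T_{h-1}$ and (19) afterwards. Together these yield
$$\sum_{l\in L_h}g_l(t)\lesssim\begin{cases}vN_h,&t<T_{h-1},\\K^{-\nu}vN_h,&t\ge T_{h-1}.\end{cases}\tag{21}$$

*Step 3: few labels can be held down at once.* Fix $t\in[T_h,K^\alpha]$, and suppose $l\in L_h$ is not high at time $t$. Choose $a\in B_{>h}$ with $w_l(a)<\tau_h-1$ at that time.

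If this coordinate reached $\tau_h$ earlier, let $t_0$ be the last time before $t$ at which it equaled $\tau_h$. Integrating (20) over $[t_0,t]$ gives
$$\int_{t_0}^tg_l\ge1+v(t-t_0).$$
Otherwise, (20) holds on all of $[0,t]$, and
$$\int_0^tg_l\ge1+vt-\tau_h\ge\tfrac12(1+vt).$$
The last step uses $vt\ge\frac12K^{x_h-4\nu}\ge\frac12K^{6\nu}$ and $\tau_h\lesssim\log K$. In both cases,
$$\int_0^t\frac{g_l(t')}{1+v(t-t')}\,dt'\ge\frac12.$$

Sum this inequality over the labels that are not high and apply (21). Their number is at most a constant times
$$N_h\left[\frac{T_{h-1}}{t-T_{h-1}}+K^{-\nu}\log(1+vt)\right].$$
This is $o(N_h)$, because $t\ge T_{h-1}\log K$ and $vt\le K$. ∎

### B.4 Completing the Proof

Let $t\in[K^{\alpha-\nu},K^\alpha]$, so that $t\ge T_H$, and let $i\in V=L_{H+1}$. By (17),
$$e^{\theta_{ii}}\lesssim K^{M(1-\delta)+\zeta/5}.$$
By Lemma 8 and (12), at least $N_H/2\ge K^{\delta/4}$ labels $l\in L_H$ are high. Since $H\zeta\ge M(1-\delta)+\zeta$, (18) shows that each of them satisfies
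$$e^{\theta_{li}}\gtrsim K^{M(1-\delta)+4\zeta/5}.$$
For these labels and large $K$,
$$\theta_{li}(t)-\theta_{ii}(t)\ge\tfrac12\zeta\log K.\tag{22}$$
All constants are independent of $V$, so the theorem follows. ∎

## Appendix C: Proof of Corollary 6

We follow the comparison argument of [TWTE26, Appendix C]. For any unit means, $\mathcal R$ is convex and $1$-smooth, and every sample gradient has squared Frobenius norm at most $2$. For $\eta\le1$, the map $W\mapsto W-\eta\nabla\mathcal R(W)$ is therefore nonexpansive.

Let $T=K^\alpha$ and $N=\lfloor T/\eta\rfloor$, and let $\widetilde W^{(n)}$ denote population gradient descent. Its one-step error against the flow is at most $\eta^2$. Hence $\|\widetilde W^{(n)}-W(\eta n)\|_F\le\eta T$ for $n\le N$.

Let $X_n=\|W^{(n)}-\widetilde W^{(n)}\|_F^2$. Nonexpansiveness and unbiasedness show that the conditional expectation of $X_{n+1}$ given the past is at most $X_n+2\eta^2$. Thus $X_n+2\eta^2(N-n)$ is a nonnegative supermartingale. The maximal inequality gives
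$$\mathbb P\Big(\max_{n\le N}X_n\ge\sqrt{\eta T}\Big)\le2\sqrt{\eta T}.$$

Since $\eta T\to0$, with probability $1-o(1)$ every SGD logit is uniformly within $o(1)$ of the corresponding logit of the flow. This perturbation changes both the log-odds in (5) and the gap in (22) by $o(1)$, which proves the corollary. ∎
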